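# Mirror-image traces: correlation learning in every stable linear reflex loop

Claude

*Autonomous unpublished manuscript*

A reflex answers a disturbance only after it has struck. Porr & Wörgötter proposed that an agent can learn to act on an earlier cue by correlation alone, and they expected a stable reflex to be all that is required of the loop. We determine when this is so, for exponentially stable linear loops and a stationary cue which the agent's actions do not affect.

We consider rules in which each synapse correlates a fixed linear trace of the cue with the reflex signal, at a rate shared by all synapses. For disturbances which the circuit can cancel, the mean dynamics can be made to remove this correlation in every stable loop if and only if the traces are the time-reversed output filters, up to a common filter and a fixed recombination. With such traces it is enough to alternate the sign of a small learning rate. Without them no choice of rates succeeds in all loops, even a choice made with full knowledge of the loop.

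We then prove almost sure convergence on the running signals, under one schedule for all loops. Finally, we add a growing filter bank and a delta-rule unit. If the cue spectrum is bounded away from zero, the long-run reflex activity then equals the optimum over all causal linear feed-forward controllers, also when several reflexes conflict. The learner uses no knowledge of the delay, order, sign or phase of the loop.

**Keywords:** temporal sequence learning, eligibility trace, inverse controller, time reversal, adaptive feed-forward control

## 1. Introduction

An animal which withdraws only when it is touched has to be touched every time. It can do better if a distal sense announces the contact. Porr & Wörgötter (2003) turned this observation into a control problem. A fixed reflex loop defines the desired state, and a second pathway filters an early cue and learns to cancel the disturbance before the reflex is triggered. The attraction of the scheme is that the agent needs neither a teacher nor a model of its environment.

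Their stability argument assumed orthogonal filters and a reflex loop consisting of a gain and a delay. They expected that any stable reflex would serve, and that a large filter bank would yield the inverse controller. The obstacle is phase. A motor command returns to the learning synapse through the unknown loop, and at frequencies where it is turned by more than 90°, correlation pushes the weights the wrong way. Every loop with a delay has such frequencies. The same obstacle appears as the positive-realness condition of feedback-error learning and as the 90° condition of active noise control. The usual remedy is to give each synapse a model of the loop, which is what the agent was meant to do without.

In this article we show that the model can be replaced by a symmetry of the agent's own filters. If each eligibility trace is the mirror image in time of the corresponding output filter, a Hebbian step followed by an anti-Hebbian step is a gradient step, whatever the loop may be. We prove three results for stable linear loops with one cue that the motor output does not influence.

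1. Among correlation rules with fixed linear traces and one shared rate, mirror traces are sufficient and, up to recombination, necessary for the mean dynamics to succeed in every loop (Theorem 1).
2. The rule converges almost surely when its correlations are measured in the running closed loop (Theorem 2).
3. For a cue with spectrum bounded away from zero, an extended circuit attains the optimal feed-forward performance, for any finite number of motors and reflexes (Theorem 3).

When the motor output does influence the cue, we obtain only a local result. Time reversal and steps of alternating sign have each been used elsewhere, and we describe that work in §5.

## 2. The learning circuit

A *stable filter* is a real impulse response on $[0,\infty)$ bounded by $Ce^{-\kappa t}$ for some $\kappa>0$. A *stable measure* is a real measure $m$ on $[0,\infty)$ with $\int e^{\kappa t}|m|(dt)<\infty$ for some $\kappa>0$; this allows pure delays. Transfer functions are written in capitals. A *resonator* has transfer function $1/q(s)$, where $q(s)=(s-p)(s-\bar p)$, $\operatorname{Re}p<0$ and $\operatorname{Im}p\ne0$.

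The reflex input $x_0$ passes through a resonator and gives the reflex signal $u_0=h_0*x_0$. The cue $x$ passes through two banks $h=(h_1,\dots,h_N)^\top$ and $k=(k_1,\dots,k_N)^\top$, each consisting of linearly independent stable filters. They give the synaptic inputs $u=h*x$ and the eligibility traces $w=k*x$. The motor output is

$$v=\rho_0u_0+\rho\cdot u ,\tag{2.1}$$

where the reflex weight $\rho_0$ is fixed and $\rho\in\mathbb R^N$ is learned. Time is divided into epochs, during which $\rho$ is constant. At the end of each epoch

$$\Delta\rho_j=\mu\,\langle w_ju_0\rangle ,\tag{2.2}$$

where $\langle\cdot\rangle$ is the time average over the epoch. The rate $\mu$ may change from one epoch to the next.

Several familiar rules have mean dynamics of this form. Feedback-error learning has $K=H$. Input correlation (ICO) learning (Porr & Wörgötter 2006) has $K=-sH$, because $E[u_ju_0']=-E[u_j'u_0]$. The filtered-x rule has $K=\hat GH$, where $\hat G$ is a model of the loop.

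The original isotropic sequence order (ISO) rule correlates $u_j$ with $v'$ and is not of this form. When the reflex is silent its mean drift is $E[uu'^\top]\rho$, which need not vanish. We therefore follow ICO learning in using the reflex signal.

We call $K$ a **mirror** of $H$ if

$$K(-i\omega)H(i\omega)^\top\ \text{ is a symmetric matrix for every real }\omega .\tag{2.3}$$

Equivalently, $K(s)=\Theta(s)H(-s)$ with a scalar factor $\Theta$, apart from isolated zeros. Here are three examples.

*Filters of finite duration.* If all $h_j$ vanish outside $[0,\tau]$, take $k_j(t)=h_j(\tau-t)$. For $h_j(t)=\sin(j\pi t/\tau)$ this gives $k_j=(-1)^{j+1}h_j$. No separate traces are then needed: alternate synapses simply learn with opposite signs.

*Resonators.* If $H_j=1/q_j$, take $K_j(s)=H_j(s)\prod_{l\ne j}q_l(-s)/q_l(s)$.

*The Laguerre bank.* Put

$$H_j(s)=\frac{\sqrt2}{1+s}\,\zeta^{\,j-1},\qquad \zeta=\frac{1-s}{1+s},\qquad K_j=H_{N+1-j}.\tag{2.4}$$

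Then $K(s)=\zeta^NH(-s)$. The functions $h_1,h_2,\dots$ form an orthonormal basis of $L^2(0,\infty)$.

## 3. The closed loop

The environment adds a disturbance $d$ to the motor output and returns the sum to $x_0$ through an unknown transfer function $P_0$. We call the loop *stable* if $P_0/(1-\rho_0H_0P_0)$ is the transform of a stable measure. The loop may be infinite-dimensional, delayed and non-minimum-phase. Solving it gives

$$u_0=e+g*(\rho\cdot u),\qquad G=\frac{H_0P_0}{1-\rho_0H_0P_0},\tag{3.1}$$

where $e=g*d$ is the reflex signal of the naive agent. This also holds for time-varying weights, which we take to be zero before time $0$.

The cue and the disturbance are obtained by convolving a common finite vector $\xi$ of independent white noises with stable measures. Each noise is the derivative of a centred Lévy process with finite fourth moment. Examples are Gaussian noise and a Poisson train of δ-pulses with its mean removed. Let $\Phi$ be the spectral density of the cue. Except in §3(d), the cue does not depend on $v$.

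For frozen weights, the stationary mean of the correlation in Eq. 2.2 is

$$c(\rho)=b+M\rho,\qquad M=\frac1{2\pi}\int_{-\infty}^{\infty}K(-i\omega)H(i\omega)^\top G(i\omega)\Phi(\omega)\,d\omega ,\tag{3.2}$$

with $b=E[we]$. We call the disturbance *cancellable* if $d=-\rho^*\cdot u$ for some $\rho^*$. These weights silence the reflex, and $c(\rho)=M(\rho-\rho^*)$.

### (a) Two epochs make one gradient step

Consider first a cue concentrated at one frequency, at which $H=(1,i)^\top$ and the loop has phase $\phi$. Up to a positive factor, the choice $K=H$ and the mirror choice $K(-i\omega)=H(i\omega)$ give respectively

$$M=\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}
\qquad\text{and}\qquad
M=\begin{pmatrix}\cos\phi&-\sin\phi\\ -\sin\phi&-\cos\phi\end{pmatrix}.$$

The first is a rotation through the unknown angle. The second is a reflection, whose square is the identity for every angle.

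In general, Eqs 2.3 and 3.2 show that mirror traces make $M$ symmetric for every loop and every cue. Let one epoch have rate $+\mu$ and the next $-\mu$. In the mean, their combined effect is

$$\rho\ \mapsto\ \rho+\mu c(\rho)-\mu c\big(\rho+\mu c(\rho)\big)=\rho-\mu^2Mc(\rho)=\rho-\tfrac12\mu^2\nabla|c(\rho)|^2 .\tag{3.3}$$

The loop itself supplies the factor $M$, and the mirror makes this equal to the transpose which a gradient requires.

Write $\rho^n$ for the weights after $n$ epochs, and let $\rho^\infty$ be the minimiser of $|c|$ nearest to $\rho^0$. If $\mu>0$ and $\mu\|M\|\le1$, then $\rho^{2n}-\rho^\infty=(I-\mu^2M^2)^n(\rho^0-\rho^\infty)$ tends to zero. Since $|\lambda|e^{-n\mu^2\lambda^2}\le1/(\mu\sqrt{2n})$ for every real $\lambda$,

$$|c(\rho^{2n})-c(\rho^\infty)|\le\frac{|\rho^0-\rho^\infty|}{\mu\sqrt{2n}} .\tag{3.4}$$

If $c$ has a zero, the odd iterates converge as well and $c(\rho^n)\to0$.

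### (b) Mirror traces are necessary

We now give a competing rule two advantages. It may recombine its traces by a fixed real matrix $\Gamma$, and it may choose its rates with full knowledge of the environment:

$$\rho^{n+1}=\rho^n+\mu_n\Gamma c(\rho^n).\tag{3.5}$$

**Theorem 1.** *For $N\ge2$ the following are equivalent.*

*(i) There is a matrix $\Gamma$ such that, for every stable loop, cue, cancellable disturbance and initial weight vector, some real sequence $(\mu_n)$ gives $c(\rho^n)\to0$ in Eq. 3.5.*

*(ii) There is an invertible real matrix $\Gamma'$ such that $\Gamma'K$ is a mirror of $H$.*

*Under (ii) one may take $\Gamma=\Gamma'$ and $\mu_n=(-1)^n\mu$, for any $\mu>0$ with $\mu\|\Gamma'M\|\le1$. If only non-negative rates are allowed, (i) fails for all banks.*

*Proof.* Section 3(a), applied to the traces $\Gamma'K$, shows that (ii) implies (i) with the stated rates. Assume (i). Choose $\kappa>0$ so that $H(s)$ and $K(-s)$ are analytic for $|\operatorname{Re}s|<\kappa$. Let $\mathcal M$ be the real span of the matrices $Z(s)=K(-s)H(s)^\top$ for real $s\in(-\kappa,\kappa)$.

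*Step 1: every matrix in $\mathcal M$ occurs in Eq. 3.2, up to a positive factor.* By the identity theorem, a linear functional annihilates $Z$ on $(-\kappa,\kappa)$ exactly when it does so on the positive imaginary axis. Hence $\mathcal M$ is also the span of the real and imaginary parts of $Z(i\omega)$ for $\omega>0$. Finitely many distinct frequencies $\omega_1,\dots,\omega_m$ suffice to span it. In particular, Eq. 3.2 always gives a matrix in $\mathcal M$.

Let $\mathcal G$ be the space of functions $G=H_0F$, where $F$ is a real polynomial of degree at most $2m$ divided by $(1+s)^{2m+1}$. By interpolation, the values $G(i\omega_l)\in\mathbb C$ can be prescribed freely. Thus

$$G\mapsto\sum_l\operatorname{Re}\big[G(i\omega_l)Z(i\omega_l)\big]$$

maps $\mathcal G$ onto $\mathcal M$.

Take as cue the sum of $m$ independent noises, the $l$th filtered by a resonator tuned to $\omega_l$ and scaled to unit variance. As the damping of these resonators tends to zero, the linear map $G\mapsto M$ of Eq. 3.2 converges to the map above. Surjectivity is an open condition, so for small positive damping this map is also onto $\mathcal M$.

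For small $\epsilon>0$ the environment $P_0=\epsilon F/(1+\epsilon\rho_0H_0F)$ is stable, and Eq. 3.1 gives $\epsilon G$ for it. We complete the example with any cancellable disturbance.

*Step 2: $\Gamma$ is invertible, and no $\Gamma M$ with $M\in\mathcal M$ has the eigenvalue $i$.* For $s_1,\dots,s_N\in(-\kappa,\kappa)$, let $A$ and $B$ have columns $K(-s_j)$ and $H(s_j)$. By linear independence, their determinants are non-zero analytic functions of the points. Both matrices are therefore invertible on an open dense set of points, and then $AB^\top$ is an invertible member of $\mathcal M$.

If $\ell^\top\Gamma=0$ with $\ell\ne0$, then $\ell^\top(\rho^n-\rho^*)$ is constant. For an invertible $M$ and a start at which this constant is non-zero, $c(\rho^n)$ cannot tend to zero. So $\Gamma$ is invertible.

Suppose next that the matrix $M$ of some environment satisfies $\ell^\top\Gamma M=\lambda\ell^\top$, with $\lambda\ne0$ and complex $\ell\neq0$. Put $a_n=\ell^\top(\rho^n-\rho^*)$ and start with $a_0\ne0$. Then

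$$a_{n+1}=(1+\mu_n\lambda)a_n,\qquad \ell^\top\Gamma c(\rho^n)=\lambda a_n .$$

If $\lambda$ is imaginary, $|a_n|$ never decreases, whatever the real rates are. This contradicts (i), and Step 1 gives the claim.

The same argument proves the last sentence of the theorem. One of $\pm\Gamma AB^\top$ has a non-zero eigenvalue with $\operatorname{Re}\lambda\ge0$, and then $|1+\mu\lambda|\ge1$ for all $\mu\ge0$.

*Step 3: a change of coordinates.* Put $\mathcal X=A^{-1}\mathcal MB^{-\top}$ and $S=(B^\top\Gamma A)^{-1}$. For $M=AXB^\top$ we have $\Gamma M-iI=\Gamma A(X-iS)B^\top$, so

$$\det(X-iS)\ne0\qquad\text{for all }X\in\mathcal X.\tag{3.6}$$

The space $\mathcal X$ is spanned by the matrices $\alpha(s)\beta(s)^\top$, where $\alpha(s)=A^{-1}K(-s)$ and $\beta(s)=B^{-1}H(s)$. At $s=s_j$ both vectors equal the $j$th unit vector. Hence $\mathcal X$ contains all real diagonal matrices.

We may choose the points so that no $2\times2$ principal block of $S$ is the zero matrix. To see this, take for each pair of indices the sum of the squared entries of that block in the adjugate of $B^\top\Gamma A$. These are analytic functions of the points, and they are permuted transitively when the points are permuted. At least one is not identically zero, because $S$ is invertible. So none is, and all are non-zero on an open dense set.

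*Step 4: for $j\ne l$, the $\{j,l\}$ blocks of the matrices in $\mathcal X$ do not fill $\mathbb R^{2\times2}$.* Suppose that they do. Choose a linear map $Y\mapsto X(Y)\in\mathcal X$ such that $X(Y)$ has block $Y$. Let $\Pi\in\mathcal X$ be the diagonal projection onto the other indices, and let $S_0\ne0$ be the $\{j,l\}$ block of $S$. The function

$$t^{2-N}\det\big(X(Y)+t\Pi-iS\big)$$

is a polynomial in $Y$ and $1/t$. At $1/t=0$ it equals

$$f(Y)=\det(Y-iS_0)=\det Y-\det S_0-i\,[Y,S_0].$$

Here $[Y,Y']=\operatorname{tr}(\operatorname{adj}(Y)Y')$ is a non-degenerate symmetric bilinear form on $\mathbb R^{2\times2}$. The real and imaginary parts of $f$ have differentials $[Y,\cdot\,]$ and $-[S_0,\cdot\,]$. These are independent whenever $Y$ and $S_0$ are.

There is a zero of $f$ which is independent of $S_0$. If $S_0$ is invertible, take $Y=S_0\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. If $S_0=aa'^\top$ has rank one, take $Y=aa''^\top$ with $a''$ independent of $a'$. By the implicit function theorem the zero persists for large finite $t$, contrary to Eq. 3.6.

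*Step 5: conclusion.* By Step 4, the four entries of the $\{1,j\}$ block satisfy a non-trivial linear relation on $\mathcal X$. Since $\mathcal X$ contains the diagonal matrices, the relation involves only the off-diagonal entries. Neither $\alpha_j\beta_1$ nor $\alpha_1\beta_j$ vanishes identically, because each factor is analytic and non-zero somewhere. Hence $\gamma_j\alpha_j\beta_1=\alpha_1\beta_j$ for some real $\gamma_j\ne0$.

Put $\gamma_1=1$ and $\Gamma'=B\operatorname{diag}(\gamma)A^{-1}$. Then $\Gamma'K(-s)=(\alpha_1/\beta_1)H(s)$ wherever $\beta_1\ne0$. So $\Gamma'Z(s)$ is symmetric on the real interval, and by continuation on the imaginary axis. ∎

The counterexamples do not depend on a reflex of the wrong sign. In Step 1 we can also prescribe $G(0)$, since the same argument shows that $G\mapsto(M,G(0))$ is onto $\mathcal M\times\mathbb R$. All the loops can thus be given negative feedback at zero frequency.

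**Corollary.** *Let $H$ be a bank of resonators with at least two different natural frequencies $|p_j|$, and let $K=FH$ for a common factor $F$. Then (i) fails. This applies to ICO learning, to feedback-error learning and to the filtered-x rule with any fixed model.*

*Proof.* The polynomials $n_j=\prod_{l\ne j}q_l$ have no common zero. Under (ii) the polynomial vectors $\Gamma'n(-s)$ and $n(s)$ are parallel. Neither vanishes anywhere, so they differ by a real constant factor. Each $n_j(-s)$ is therefore a real combination of the $n_l(s)$.

At $s=p_m$ only $n_m(s)$ survives. It follows that

$$\frac{n_j(-p_m)}{n_m(-p_m)}=\frac{q_m(-p_m)}{q_j(-p_m)}$$

is real. It is also finite and non-zero, because $\operatorname{Re}(-p_m)>0$. But

$$\operatorname{Im}\frac{q_j(-p_m)}{p_m}=\Big(1-\frac{|p_j|^2}{|p_m|^2}\Big)\operatorname{Im}p_m .$$

This vanishes for $j=m$, and hence for all $j$. So all the natural frequencies coincide, a contradiction. ∎

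### (c) Learning from the running signals

The agent has only time averages at its disposal, and the loop still carries the effects of earlier weights. We bound both errors together. Put $R=E[ww^\top]$, and let $J(\rho)$ be the stationary value of $E[u_0^2]$ for frozen weights.

**Lemma.** *Fix a time interval of length $L\ge1$. There is a random variable $\delta\ge0$, determined by the noise alone, with $E\delta\le CL^{-1/2}$ and the following property. If the weights equal $\rho$ during the interval, and $\rho$ and all earlier weights have norm at most $W-1$, then*

$$|\langle wu_0\rangle-c(\rho)|\le\delta W,\qquad \|\langle ww^\top\rangle-R\|\le\delta,\qquad|\langle u_0^2\rangle-J(\rho)|\le\delta W^2.\tag{3.7}$$

*The constant $C$ does not depend on the interval. For the Laguerre bank, $E\delta\le CN^4L^{-1/2}$ with $C$ also independent of $N$.*

*Proof.* Write $\|f\|_*=\|f\|_1+\|f\|_\infty$. Let $y=f*\xi$ and $z=\tilde f*\xi$ have covariance functions $r_{yy},r_{yz}$ and so on, and let $\kappa_i$ be the fourth cumulants of the noises. The covariance of $y(t)z(t)$ with $y(0)z(0)$ is

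$$r_{yy}(t)r_{zz}(t)+r_{yz}(t)r_{zy}(t)+\sum_i\kappa_i\int(f_i\tilde f_i)(t')\,(f_i\tilde f_i)(t'+t)\,dt' .$$

By Young's inequality its absolute integral is at most $C\|f\|_*^2\|\tilde f\|_*^2$. Consequently

$$E\big|\langle yz\rangle-E[yz]\big|\le C\|f\|_*\|\tilde f\|_*L^{-1/2}.$$

Let $\delta_1$ be the sum of these absolute deviations over all ordered pairs from the signals $e$, $w_j$ and $g*u_j$.

If the interval starts at $t_0$, then within it $u_0$ differs from $e+\rho\cdot(g*u)$ by at most $2W\psi(t)$, where

$$\psi(t)=\int_{t-t_0}^\infty|g(t')|\,|u(t-t')|\,dt'.$$

Since $g$ decays exponentially, Minkowski's inequality gives $E\langle\psi^2\rangle\le C\,E|u|^2/L$. Put $\sigma^2=e^2+|w|^2+|g*u|^2$. By the Cauchy–Schwarz inequality, Eq. 3.7 and the bound on $E\delta$ hold for

$$\delta=\delta_1+4\langle\sigma^2\rangle^{1/2}\langle\psi^2\rangle^{1/2}+4\langle\psi^2\rangle .$$

The Laguerre functions obey the classical bound $|h_j|\le\sqrt2$. Differentiating Eq. 2.4 gives $\|th_j\|_2\le Cj$, so $\|h_j\|_*\le Cj$. Thus $\delta_1$ has $O(N^2)$ terms, each of mean $O(N^2L^{-1/2})$. Both $E\sigma^2$ and $E|u|^2$ are $O(N)$, which gives the last assertion. ∎

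From now on $n$ counts *rounds*. Round $n\ge1$ consists of two epochs of length $n^2$, with rates $+\mu_n$ and $-\mu_n$, where $\mu_n=n^{-1/3}$. We put $\eta_n=\mu_n^2$.

**Theorem 2.** *Let $K$ be a mirror of $H$. For every stable loop, cue, disturbance and initial weight vector, the weights of rule 2.2 under this schedule converge almost surely to a minimiser of $|c|$. Suppose in addition that $d$ is the sum of $-\rho^*\cdot u$ and a signal independent of the cue. Then $c$ vanishes at the limit, and the limit is $\rho^*$ whenever $M$ is invertible.*

*Proof.* Let $\rho^n$ be the weights at the start of round $n$. Let $W_n$ be one plus the largest weight norm up to that time, and let $V_n^2=1+\max_{l\le n}|\rho^l|^2$. Let $\delta_n$ be the sum of the variables $\delta$ for the epochs of the round.

Since $E\delta_n\le C/n$, we have $\sum\mu_n\delta_n<\infty$ almost surely. Fix such a realisation, on which constants may now depend.

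Each step in round $n$ has size at most $C\mu_n(1+\delta_n)W_n=o(W_n)$. For large $n$, therefore, all weights in the round have norm at most $|\rho^n|+W_n/2$. This gives $W_{n+1}\le\max(W_n,\,2V_n+W_n/2)$, and by induction

$$W_n\le CV_n.\tag{3.8}$$

Eqs 3.3, 3.7 and 3.8 now yield

$$\rho^{n+1}=\rho^n-\eta_nM^\top c(\rho^n)+\varepsilon_n,\qquad \sum_n|\varepsilon_n|/V_n<\infty.\tag{3.9}$$

Let $\rho^\circ$ minimise $|c|$, so that $M^\top c(\rho)=M^\top M(\rho-\rho^\circ)$. For large $n$ we have $\|I-\eta_nM^\top M\|\le1$, and so $|\rho^{n+1}-\rho^\circ|\le|\rho^n-\rho^\circ|+|\varepsilon_n|$. The discrete Gronwall inequality shows that $V_n$ is bounded. Hence $\sum|\varepsilon_n|<\infty$.

The component of $\rho^n-\rho^\circ$ in the kernel of $M$ therefore converges. Along an eigenvector of $M^\top M$ with eigenvalue $\lambda>0$, the component is multiplied by $1-\eta_n\lambda$ and receives a summable perturbation. It tends to zero because $\sum\eta_n=\infty$. The steps within a round also tend to zero, so the whole trajectory converges to a minimiser.

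Under the additional assumption $c(\rho)=M(\rho-\rho^*)$, which gives the remaining claims. ∎

### (d) The secondary loop

Porr & Wörgötter also allow a path from the motor output back to the cue. Suppose that $\rho^*$ silences the reflex and that the complete system is stable at $\rho^*$. By this we mean that a signal injected at the motor reaches $u_0$ and $x$ through stable measures, with transforms $G_*$ and $F_*$. Let $\Phi_*$ be the bounded cue spectrum at $\rho^*$.

Changing the weights by a small $\Delta$ amounts to injecting $\Delta\cdot u$. Hence $c(\rho^*+\Delta)=M(\Delta)\Delta$, where $M(\Delta)$ is given by Eq. 3.2 with $G_*$ in place of $G$ and $\Phi_*/|1-F_*\,\Delta\cdot H|^2$ in place of $\Phi$.

With mirror traces $M(0)$ is symmetric. The mean map of two epochs with rates $\pm\mu$ has derivative $I-\mu^2M(0)^2$ at $\rho^*$. Thus $\rho^*$ is locally exponentially stable for the mean dynamics whenever $M(0)$ is invertible and $0<\mu\|M(0)\|\le1$. We make no global claim in this case.

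## 4. Conflicting reflexes

An agent which both avoids walls and approaches food may be unable to silence all its reflexes at once. Let there be finitely many motors $m$, each with a weight vector $\rho_m$, and finitely many reflex signals

$$u_{0r}=e_r+\sum_m g_{rm}*(\rho_m\cdot u).\tag{4.1}$$

As before, each $g_{rm}$ is a resonator response convolved with a stable measure, and each $e_r$ is a stably filtered version of $\xi$. We write $|u_0|^2=\sum_ru_{0r}^2$ and $J=E|u_0|^2$. The lemma holds in this setting with the same proof.

### (a) Learning with a fixed bank

A round now visits every pair $(m,r)$ in turn. Each visit consists of two epochs, with rates $\pm\mu_n$, in which $\rho_m$ learns from $u_{0r}$.

The mean correlations are $c_r=b_r+\sum_mM_{rm}\rho_m$, and mirror traces make each block $M_{rm}$ symmetric. By Eq. 3.3 an error-free visit changes $\rho_m$ by $-\eta_nM_{rm}^\top c_r$. Summed over all visits, this is $-\eta_nM^\top c$, although the full matrix $M$ need not even be square.

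Completed visits displace the weights by $O((\eta_n+\mu_n\delta_n)W_n)$, and so alter later visits by $O(\eta_n)$ times this amount. As $\sum\eta_n^2<\infty$, Eq. 3.9 still holds. The weights again converge almost surely to a minimiser of $|c|$.

### (b) Learning the best compromise

A fixed bank minimises the correlations which it can see. To minimise the reflex activity itself we make two changes.

First, round $n$ uses the Laguerre bank 2.4 with $N=n^2$. Old weights are kept and new ones start at zero.

Second, we add a unit with weights $z\in\mathbb R^N$, which learns to predict the current reflex signal from the traces by the delta rule (Rescorla & Wagner 1972). Each epoch of round $n$ consists of $n^2$ blocks of length $n^{26}$. The unit starts the epoch with $z=0$, and the updates are

$$\Delta z=\frac1n\big\langle w\,(u_{0r}-z\cdot w)\big\rangle\ \text{ after each block},\qquad \Delta\rho_m=\pm\mu_nz\ \text{ after the epoch}.\tag{4.2}$$

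The exponents are chosen to keep the proof short. Nothing in this learner depends on the environment.

Let $J^*$ be the infimum of $J$ over all controllers which drive the motors from the cue through causal, square-integrable impulse responses. This is the Wiener optimum for a designer who knows the loop and the signal statistics exactly.

**Theorem 3.** *Suppose that $\inf\Phi>0$. For every system of the form 4.1, the learner 4.2 satisfies*

$$\lim_{t\to\infty}\frac1t\int_0^t|u_0(t')|^2dt'=J^*\qquad\text{almost surely.}$$

*Proof.* Choose constants with $0<\varphi_-\le\Phi\le\varphi_+<\infty$.

*Step 1: the space of controllers.* Let $\mathcal H$ be the closed span of the random variables $u_j(0)$, $j\ge1$, with the mean-square norm. We identify a weight sequence $\rho$ with $y=\sum_j\rho_ju_j(0)$. Orthonormality gives $\varphi_-|\rho|^2\le\|y\|^2\le\varphi_+|\rho|^2$. Thus $\mathcal H$ represents exactly the controllers in the definition of $J^*$.

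We use the same notation for tuples indexed by motors or reflexes. Filtering by the loop is a bounded operator $G$ between such tuples. If $e_\parallel$ is the projection of $e(0)$ onto $\mathcal H$, then

$$J(y)=\|e(0)-e_\parallel\|^2+f(y),\qquad f(y)=\|e_\parallel+Gy\|^2.$$

Let $P_n$ be the orthogonal projection onto the span of $u_1(0),\dots,u_{n^2}(0)$. The part of $f$ visible in round $n$ is

$$f_n(y)=\|P_n(e_\parallel+Gy)\|^2=\sum_rc_r^\top R^{-1}c_r .$$

The entries $E[u_ju_l]$ depend only on $|j-l|$, so $E[uu^\top]=E[ww^\top]=R$. The norms of $R$, $R^{-1}$, $M_{rm}$ and $b_r$ are bounded independently of $n$.

*Step 2: the added unit finds $z^\circ=R^{-1}c_r$.* Round $n$ has $O(n^2)$ blocks, and the lemma gives $E\delta\le Cn^8n^{-13}$ for each. The probability that any of them has $\delta>1/n$ is therefore $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely $\delta\le1/n$ in every block of every sufficiently late round. Fix such a realisation.

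One block changes $z-z^\circ$ into

$$\Big(I-\frac{\langle ww^\top\rangle}{n}\Big)(z-z^\circ)+\frac{\langle wu_{0r}\rangle-\langle ww^\top\rangle z^\circ}{n}.$$

For large $n$ the matrix has norm at most $1-\varphi_-/(2n)$. By Eq. 3.7 the last term has norm at most $CW/n^2$. After $n^2$ blocks,

$$|z-z^\circ|\le e^{-n\varphi_-/2}|z^\circ|+CW/n\le CW/n .$$

Each weight step therefore has size $O(\mu_nW_n)$. Let $y^n$ be the controller at the start of round $n$, and put $V_n^2=1+\max_{l\le n}\|y^l\|^2$. Eq. 3.8 follows as before.

*Step 3: a round is a gradient step.* An error-free visit to $(m,r)$ changes $\rho_m$ by $-\eta_nR^{-1}M_{rm}R^{-1}c_r$. Because $M_{rm}$ is symmetric, the sum over $r$ is $-\tfrac12\eta_nR^{-1}\partial f_n/\partial\rho_m$. Since $\|y\|^2=\sum_m\rho_m^\top R\rho_m$, this is a gradient step for $f_n$ on the range of $P_n$, in the norm of $\mathcal H$.

The errors of Step 2 contribute $O(\mu_nV_n/n)$, and the interaction between visits contributes $O(\eta_n^2V_n)$. Hence

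$$y^{n+1}=y^n-\eta_nP_nG^*P_n(e_\parallel+Gy^n)+\varepsilon_n,\qquad\|\varepsilon_n\|\le Cn^{-4/3}V_n .\tag{4.3}$$

Fix a controller $y^\circ$ with finitely many non-zero weights, and take $n$ so large that $P_ny^\circ=y^\circ$. Put $a=P_n(e_\parallel+Gy^n)$ and $a^\circ=P_n(e_\parallel+Gy^\circ)$. When we expand $\|y^{n+1}-y^\circ\|^2$, the term linear in $\eta_n$ is $-2\eta_n(a,a-a^\circ)$, and

$$2(a,a-a^\circ)\ge\|a\|^2-\|a^\circ\|^2\ge f_n(y^n)-f(y^\circ).$$

The terms containing $\eta_n^2$ or $\varepsilon_n$ are $O(n^{-4/3}V_n^2)$. Therefore

$$\|y^{n+1}-y^\circ\|^2\le\|y^n-y^\circ\|^2-\eta_n\big(f_n(y^n)-f(y^\circ)\big)+Cn^{-4/3}V_n^2.\tag{4.4}$$

Taking $y^\circ=0$ gives $V_{n+1}^2\le(1+Cn^{-4/3})V_n^2+\eta_nf(0)$. It follows that

$$V_n^2\le Cn^{1/3}.\tag{4.5}$$

*Step 4: the error cannot hide outside the bank.* Put $s=i\omega$ and $\zeta=e^{i\theta}$ in Eq. 2.4, so that $|d\omega/d\theta|=(1+\omega^2)/2$. The transform of a stable measure is bounded on the imaginary axis, as is its derivative. A resonator and its derivative are $O(\omega^{-2})$. Hence each $G_{rm}$ is a Lipschitz function on the circle $|\zeta|=1$.

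Each $G_{rm}$ is also bounded and analytic in the disc. So $G_{rm}=\sum_{l\ge0}\gamma_l\zeta^l$ with $\sum l^2\gamma_l^2<\infty$, and the Cauchy–Schwarz inequality gives $\sum_{l>n}|\gamma_l|\le Cn^{-1/2}$.

Filtering by $\zeta$ is an isometry of $\mathcal H$ which takes $u_j$ to $u_{j+1}$. The controller $y^n$ uses only the first $(n-1)^2$ filters, and $n^2-(n-1)^2\ge n$. The terms with $l\le n$ therefore stay inside the bank. By Eq. 4.5,

$$\|(I-P_n)Gy^n\|\le Cn^{-1/2}V_n\to0 .$$

Also $(I-P_n)e_\parallel\to0$. Thus $f(y^n)-f_n(y^n)\to0$.

*Step 5: averaging.* Put $\Delta_n=J(y^n)-J^*\ge0$, and sum Eq. 4.4 over the rounds. Its last terms contribute $O(\log n)$, whereas $\sum_{l\le n}\eta_l\sim3n^{1/3}$. With Step 4 we obtain

$$\limsup_n\ n^{-1/3}\sum_{l\le n}\eta_l\Delta_l\le3\big(J(y^\circ)-J^*\big).$$

Controllers with finitely many weights are dense, so the right side can be made arbitrarily small. As $\eta_l\ge n^{-2/3}$ for $l\le n$, it follows that $n^{-1}\sum_{l\le n}\Delta_l\to0$. The duration of round $l$ is proportional to $l^{28}$, so the average of the $\Delta_l$ weighted by duration also tends to zero.

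Every controller $y$ used in round $n$ lies within $C\mu_nV_n=O(n^{-1/6})$ of $y^n$. Since $\sqrt J$ is Lipschitz, $J(y)=J(y^n)+o(1+J(y^n))$. By Eqs 3.7 and 4.5, each block average of $|u_0|^2$ differs from $J(y)$ by $O(n^{-2/3})$.

The time average of $|u_0|^2$ therefore tends to $J^*$ along the end times of the rounds. The ratio of successive end times tends to one and the integrand is non-negative, so the limit holds along all times. ∎

In the basic example of Porr & Wörgötter the cue consists of δ-pulses, and the disturbance is the cue delayed by a time $T$. For a centred Poisson train of such pulses, $\Phi$ is constant. The controllers $-e^{-sT}\lambda/(s+\lambda)$ with $\lambda\to\infty$ show that $J^*=0$. One and the same learner thus drives the long-run reflex activity to zero for every stable loop and every $T\ge0$.

A cue which violates $\inf\Phi>0$ can be supplemented by independent white noise of intensity $\epsilon$. This raises the cost of each fixed controller by $O(\epsilon)$, so the level attained tends to the original $J^*$ as $\epsilon\to0$.

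## 5. Discussion

The expectation that a stable reflex suffices for anticipatory learning is false for the reflex-correlation rules and resonator banks in the corollary. It becomes true when the traces are mirrored and the rate alternates.

Most earlier guarantees restrict the loop or assume knowledge of it. Feedback-error learning (Kawato *et al.* 1987) was proved stable under positive-realness conditions by Miyamura & Kimura (2002) and Nakanishi & Schaal (2004). Muramatsu & Watanabe (2004) removed this condition with a modified adaptive scheme for finite-dimensional plants. The filtered-x rule relies on a model whose phase error is below 90° (Morgan 1980). Herreros *et al.* (2016) likewise derived a cerebellar rule whose eligibility traces are a forward model of the closed reflex loop. Our results show that convergence does not require the traces to contain any information about that loop.

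There are also methods which start without a model. They identify the loop while controlling it (Eriksson & Allie 1989; Yuan 2006; for sinusoids, Pigg & Bodson 2010), search for a stable direction of adaptation (Zhou & DeBrunner 2007), or perturb the weights at random and compare costs (Spall 1992). Rule 2.2 stores no estimate of the loop and compares no costs. It needs one accumulator per synapse and a clock, and the first step of each pair serves as the probe for the second.

Both ingredients of Eq. 3.3 have precedents. Time reversal turns a scalar convolution into its adjoint. This is used for gain estimation by Wahlberg *et al.* (2010) and for model-free iterative learning control by Bolder *et al.* (2018) and Aarnoudse & Oomen (2021). In those methods a recorded signal is played backwards into the plant in a separate experiment. The visiting of input–output pairs in turn comes from the same literature. Echo learning (Dauphin & Pourcel 2026) also uses reversed replay, in networks which must themselves be reversible.

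In algebraic form, the symmetry is that of flipped Toeplitz matrices (Pestana & Wathen 2015) and truncated Toeplitz operators (Sarason 2007). Shugart & Altschuler (2025) show for min–max problems that paired steps of opposite sign descend a squared residual. Inequality 4.4 follows the comparison argument of Zinkevich (2003).

Our contribution is to build the reversal into fixed causal traces, so that it applies to a random cue which never repeats and needs no replay. On this basis we prove convergence and optimality in the running loop, and we show that no other fixed traces will do. We know of no earlier counterpart of this converse.

The results have limits. They concern linear loops and a single cue. Theorem 1 does not constrain rules whose traces adapt or whose synapses have separately varying rates. The schedule of Theorem 3 is far too slow for practice, and we have not tested the rule on a robot. Global convergence when the agent's actions alter its own cue remains open.
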